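# Coefficient majorants for greedy trigonometric approximation below and above $L_2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G_m(f)$ be the sum of the $m$ terms of the Fourier series of $f$ with the largest coefficients, and let $\{a_n(f)\}$ be the decreasing rearrangement of the moduli of the coefficients. For $2<p\le\infty$, Konyagin and Temlyakov described the decreasing sequences $\{A_n\}$ for which $f\in L_p$ and $a_n(f)\le A_n$ imply $\|f-G_m(f)\|_p\to0$. We consider the range $1\le p<2$ and prove that the condition $\sum_{M<n\le M^2}A_n^2=o(1)$ is necessary there, even for convergence in measure. For functions in $L_p(\mathbb T)$ with $\hat f(k)=O(|k|^{-r})$, where $0<r<1/2$ is arbitrary, it is necessary and sufficient. Its sufficiency without a decay assumption is left open. We also extend the theorems of Konyagin and Temlyakov to the closure of the trigonometric polynomials in any rearrangement invariant space on $\mathbb T^d$ whose fundamental function $\varphi$ has upper index less than $1/2$. The criterion there is $\varphi(1/M)\sum_{\log M<n\le M}A_n=o(1)$, and no decay is assumed.

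## 1. Introduction

This paper concerns the summation of Fourier series in the order of decreasing coefficients. We write $\mathbb T=\mathbb R/\mathbb Z$ and $e(x)=e^{2\pi ix}$. All groups carry their normalized Haar measure $\mu$. Given $f\in L_1(\mathbb T^d)$, $m\in\mathbb N$ and $t\in(0,1]$, take any set $\Lambda_m\subset\mathbb Z^d$ such that

$$|\Lambda_m|=m,\qquad \min_{k\in\Lambda_m}|\hat f(k)|\ge t\max_{k\notin\Lambda_m}|\hat f(k)|. \tag{1.1}$$

The polynomial

$$G_m^t(f):=\sum_{k\in\Lambda_m}\hat f(k)e(k\cdot x)$$

is a weak greedy approximant of $f$, and $G_m(f):=G_m^1(f)$ is a greedy approximant. All our statements, including the negative ones, hold for every choice of the sets $\Lambda_m$. We denote by $a_n(f)$ the $n$-th largest of the numbers $|\hat f(k)|$. Throughout, $\{A_n\}$ is a nonnegative nonincreasing sequence.

Greedy approximants converge in $L_2$, but they may diverge almost everywhere (Körner [K]) and in $L_p$ for $p\ne2$ (Temlyakov [T1]; for $p<2$ also Córdoba and Fernández [CF]). Konyagin and Temlyakov [KT1] asked which restrictions

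$$a_n(f)\le A_n,\qquad n=1,2,\dots, \tag{1.2}$$

restore convergence. For $f\in L_p(\mathbb T^d)$, $2<p<\infty$, they obtained the criterion $A_n=o(n^{1/p-1})$. For uniform convergence in $C(\mathbb T)$ they obtained the criterion

$$\sum_{M<n\le e^M}A_n=o(1),\qquad M\to\infty. \tag{1.3}$$

Less is known for $1\le p<2$. The construction of [T1], which also gives divergence in measure (see [T2]), shows that $A_n=o(n^{-1/2})$ is necessary. Convergence tests of Cauchy type were developed in [KT2] and, for $p<2$, by Konyagin [Ko1], [Ko2]. To our knowledge, the best sufficient condition on $\{A_n\}$ that comes from this line of work is

$$\sum_{M<n\le e^M}A_n^2=o(1). \tag{1.4}$$

We include a short proof of its sufficiency (Proposition 2.1) and claim no novelty for it.

Our results for $p<2$ involve the condition

$$\sum_{M<n\le M^2}A_n^2=o(1),\qquad M\to\infty. \tag{$\mathcal B$}$$

The positive result is proved in Section 2.

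**Theorem 1.** *Let $1\le p<2$ and let $\{A_n\}$ satisfy $(\mathcal B)$. Suppose that $f\in L_p(\mathbb T)$ satisfies (1.2) and that $\hat f(k)=O(|k|^{-r})$ for some $r>0$. Then $\|f-G_m^t(f)\|_p\to0$ for every $t\in(0,1]$.*

The main result of the paper is the converse, proved in Section 3.

**Theorem 2.** *Suppose that $\{A_n\}$ does not satisfy $(\mathcal B)$, and let $0<r<1/2$. Then there is a function $f\in\bigcap_{p<2}L_p(\mathbb T)$ satisfying (1.2) and $\hat f(k)=O(|k|^{-r})$ for which $\{G_m(f)\}$ does not converge in measure.*

Thus, for each $1\le p<2$ and $0<r<1/2$, condition $(\mathcal B)$ is the exact criterion on the class of $f\in L_p(\mathbb T)$ with $\hat f(k)=O(|k|^{-r})$. The simpler cases $r\ge1/2$ are settled in Remark 3.1.

On the whole of $L_p(\mathbb T)$ we do not obtain a criterion. There $(\mathcal B)$ is necessary and (1.4) is sufficient, and we do not know whether the decay assumption in Theorem 1 can be dropped. Theorem 2 does settle the logarithmic scale on the whole space: the majorant

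$$A_n=c\,n^{-1/2}(\log(n+1))^{-\beta},\qquad c>0,\quad\beta\ge0,$$

guarantees convergence for all $f\in L_p(\mathbb T)$, $1\le p<2$, if and only if $\beta>1/2$.

In Section 4 we turn to spaces smaller than $L_2$. Let $X$ be a rearrangement invariant Banach function space on $\mathbb T^d$, with $L_\infty\subset X\subset L_1$ and $\|1\|_X=1$. Let $X^0$ be the closure of the trigonometric polynomials in $X$. The fundamental function of $X$ is $\varphi(s):=\|\mathbf 1_E\|_X$, where $\mu E=s$. We assume that for some $C$ and some $0\le\theta<1/2$

$$\varphi(s')\le C(s'/s)^\theta\varphi(s),\qquad 0<s\le s'\le1. \tag{1.5}$$

**Theorem 3.** *Let $X$ satisfy (1.5). If*

$$\varphi(1/M)\sum_{\log M<n\le M}A_n=o(1),\qquad M\to\infty, \tag{$\mathcal A_X$}$$

*then $\|f-G_m^t(f)\|_X\to0$ for every $t\in(0,1]$ and every $f\in X^0$ satisfying (1.2). If $(\mathcal A_X)$ fails, then there is a continuous function $f$ satisfying (1.2) for which $\{G_m(f)\}$ diverges in $X$.*

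For $X=L_p$, $2<p<\infty$, condition $(\mathcal A_X)$ is equivalent to $A_n=o(n^{1/p-1})$. For $X=L_\infty$ we have $X^0=C(\mathbb T^d)$, and the condition is equivalent to (1.3). So Theorem 3 contains Theorems 2, 3 and 4 of [KT1], and it gives the uniform case in every dimension. It also covers the Lorentz spaces $L_{p,q}$, $2<p<\infty$, and the Orlicz spaces $\exp L^\alpha$. For the latter the criterion reads $\sum_{\log M<n\le M}A_n=o((\log M)^{1/\alpha})$. The space $L_2$ shows that $\theta=1/2$ cannot be allowed in (1.5).

## 2. Sufficient conditions for $1\le p<2$. Proof of Theorem 1

We use the following observation several times. If $0\le\lambda_k\le1$ and $\sum_k\lambda_k\le L$ with $L\in\mathbb N$, and if $x_k\ge0$ tend to zero, then $\sum_k\lambda_kx_k$ is at most the sum of the $L$ largest $x_k$.

*Proof of Theorem 1.* If $f$ is a polynomial, then $G_m^t(f)=f$ for large $m$. Otherwise put

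$$\tau:=\min_{k\in\Lambda_m}|\hat f(k)|.$$

Then $0<\tau\le a_m(f)\to0$, and $|\hat f(k)|\le\tau/t$ outside $\Lambda_m$. The bound $|\hat f(k)|\le C|k|^{-r}$ gives

$$\Lambda_m\subset[-N,N],\qquad N:=\lceil(C/\tau)^{1/r}\rceil.$$

Let $V_N(f)$ be the de la Vallée Poussin mean of $f$. Its multipliers lie in $[0,1]$, equal $1$ for $|k|\le N$ and vanish for $|k|\ge2N$. Since $N\to\infty$, we have $\|f-V_N(f)\|_p\to0$. For any $M\in\mathbb N$, Parseval's identity gives

$$\|V_N(f)-G_m^t(f)\|_2^2\le\sum_{n\le4N}\min(\tau/t,A_n)^2\le \frac{M\tau^2}{t^2}+\sum_{M<n\le4N}A_n^2. \tag{2.1}$$

Take $M=\lceil1/\tau\rceil$. The first term on the right tends to zero. For large $m$ we have $4N\le M^{2^s}$, with $s$ depending only on $r$. Applying $(\mathcal B)$ $s$ times, we see that the second term tends to zero as well. Since $p<2$, the theorem follows. $\square$

When nothing is known about the location of $\Lambda_m$, we replace $V_N$ by an average over a Bohr set. Such sets were used for the same purpose in [KT1, Lemma 4.1].

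**Lemma 2.1.** *Let $\Lambda\subset\mathbb Z^d$ and $|\Lambda|=l\ge1$. There is a function $K\ge0$ with $\int K=1$, supported in $[-l^{-2},l^{-2}]^d$, such that*

$$0\le\hat K\le1,\qquad \hat K\ge1-2l^{-2}\ \text{ on }\Lambda,\qquad \sum_k\hat K(k)\le(7l^2)^{l+d}.$$

*Proof.* Let $\Lambda'$ consist of $\Lambda$ and the $d$ unit vectors, and put

$$B:=\{y\in\mathbb T^d:\ |e(k\cdot y)-1|\le l^{-2}\ \text{ for all }k\in\Lambda'\}.$$

Divide the unit circle into $7l^2$ equal arcs, and classify the points $y$ by the arcs containing $e(k\cdot y)$, $k\in\Lambda'$. Some class has measure at least $(7l^2)^{-l-d}$, and the difference of any two of its points lies in $B$. Hence $\mu B\ge(7l^2)^{-l-d}$.

Put $K:=(\mu B)^{-2}\,\mathbf 1_B*\mathbf 1_B$. Since $B$ is symmetric, $\hat K(k)$ is the square of the real number $(\mu B)^{-1}\int_Be(k\cdot y)\,dy$. This gives the pointwise bounds, and Parseval's identity gives $\sum_k\hat K(k)=1/\mu B$. The claim about the support follows from the conditions imposed by the unit vectors. $\square$

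**Proposition 2.1.** *Let $1\le p<2$ and let $\{A_n\}$ satisfy (1.4). Then $\|f-G_m^t(f)\|_p\to0$ for every $t\in(0,1]$ and every $f\in L_p(\mathbb T)$ satisfying (1.2).*

*Proof.* Take the kernel $K$ for $\Lambda=\Lambda_m$, and put $L=(7m^2)^{m+1}$. The support of $K$ shrinks to $0$, so $\|f-K*f\|_p\to0$. Outside $\Lambda_m$ we have $|\hat f(k)|\le A_m/t$. Therefore

$$\|K*f-G_m^t(f)\|_2^2\le 4m^{-3}A_1^2+t^{-2}mA_m^2+\sum_{m<n\le L}A_n^2.$$

Condition (1.4) implies $mA_m^2\to0$. Applied twice, it shows that the last sum tends to zero. $\square$

## 3. A necessary condition for $1\le p<2$. Proof of Theorem 2

For a trigonometric polynomial $h$ and $\tau>0$, let $h^{>\tau}$ be the sum of those terms of $h$ whose coefficients exceed $\tau$ in modulus. We measure size by means of

$$\Phi(z):=\min(|z|,1).$$

This function is $1$-Lipschitz and satisfies $\Phi(\lambda z)\ge\lambda\Phi(z)$ for $0\le\lambda\le1$. Also, $F_\nu\to0$ in measure if and only if $\int\Phi(F_\nu)\to0$.

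We start with a standard gluing lemma, which will be used again in Section 4.

**Lemma 3.1.** *Let $h_\nu$ be nonzero trigonometric polynomials with spectra in $[0,N_\nu)$, $N_\nu\in\mathbb N$, and let $\tau_\nu>0$. Suppose that $N_\nu\to\infty$, $\|h_\nu\|_1\to0$ and*

$$a_n(h_\nu)\le A_{n+l_\nu}\quad(n\ge1),\qquad\text{where } l_\nu\to\infty. \tag{3.1}$$

*Put $f:=\sum_\nu e(N_\nu x)h_\nu(x)$, the sum being taken over a sufficiently sparse subsequence. Then the summands have disjoint spectra and $f$ satisfies (1.2). Moreover, along this subsequence there are $m_\nu'\ge m_\nu\to\infty$ with*

$$G_{m_\nu'}(f)-G_{m_\nu}(f)=e(N_\nu x)\,h_\nu^{>\tau_\nu}.$$

*Proof.* Choose the terms one after another so that their $L_1$-norms are summable and each $N_\nu$ is at least twice the preceding one. Let $m_\nu$ be the number of nonzero coefficients in all preceding terms. Require that $l_\nu\ge m_\nu$. Require also that $\|h_\nu\|_1$, which bounds the coefficients of $h_\nu$, be smaller than the moduli of these $m_\nu$ coefficients and than all preceding thresholds.

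The $n$-th largest nonzero coefficient of $h_\nu$ then has rank $m_\nu+n$ in $f$, so (3.1) gives (1.2). Consider the union of the preceding spectra, and the same union together with the spectrum of $e(N_\nu x)h_\nu^{>\tau_\nu}$. On each of these two sets the coefficients of $f$ are strictly larger in modulus than outside it. So each is the only greedy set of its cardinality. $\square$

The next lemma is the heart of the proof of Theorem 2. It provides two polynomials, bounded in $L_2$, that nearly cancel in $L_1$ although the scales of their coefficients differ by a fixed power. It is essential that the numerical constants in it do not depend on $\varepsilon$.

**Lemma 3.2.** *For every $\varepsilon>0$ there are $D\in\mathbb N$ and $R_0$ with the following property. For each $R\ge R_0$ there are positive integers $S\le R^3$ and $\ell\le R^{6/D}$, and trigonometric polynomials $u,g$ on $\mathbb T^D$ with disjoint spectra in $[0,\ell)^D$, such that*

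*a) $u$ has at most $S$ terms, and $|\hat u|\le4S^{-1/2}$;*

*b) $g$ has at most $2SR$ terms, and $|\hat g|\le4(SR)^{-1/2}$;*

*c) $\|u+g\|_1\le\varepsilon$ and $\int\Phi(u)\ge1/2$.*

Several ingredients of its proof have earlier sources. We use functions that are disjointly supported except on one small set where all of them overlap; this is the geometry of Fefferman's counterexample for the ball multiplier [F]. Quadratic phases are a familiar way to prescribe the size of Fourier coefficients; see [N] for a recent use with greedy sums. The arrangement of coordinate flips and half-cubes in (3.4) is borrowed from the zigzag codes of [TWB]. Its use here was suggested by amortization in secret sharing [AA].

We first construct the pair on a finite group. Two routine lemmas will carry it to the circle without losses that depend on $D$.

**Lemma 3.3.** *Let $\omega\in C^\infty(\mathbb R)$ have compact support in $(0,1)$, with $0\le\omega\le1$. For $T\ge1$ put $\kappa_T(x):=\omega(x)e(Tx^2/2)$. The Fourier transform of $\kappa_T$ on $\mathbb R$ satisfies*

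$$|\hat\kappa_T(y)|\le(1+C_\omega/T)\,T^{-1/2},\qquad y\in\mathbb R, \tag{3.2}$$

$$|\hat\kappa_T(y)|\le C_\omega(T+|y|)^{-1},\qquad y\notin(0,T). \tag{3.3}$$

*Proof.* The Fourier transform of $e(Tx^2/2)$ is $e(1/8)T^{-1/2}e(-y^2/(2T))$. Hence

$$|\hat\kappa_T(y)|=T^{-1/2}\Big|\int\hat\omega(s)\,e(sy/T)\,e(-s^2/(2T))\,ds\Big|\le T^{-1/2}\Big(\omega(y/T)+\frac\pi T\int s^2|\hat\omega(s)|\,ds\Big).$$

This is (3.2). If $y\notin(0,T)$, then $|Tx-y|\ge c_\omega(T+|y|)$ on the support of $\omega$, and one integration by parts gives (3.3). $\square$

**Lemma 3.4.** *Let $F$ be a trigonometric polynomial on $\mathbb T^D$ with spectrum in $\prod_i[0,\ell_i)$, $\ell_i\in\mathbb N$. For $H\in\mathbb N$ put $B_i=H\ell_i$ and*

$$F^\flat(x):=F(x,\,B_1x,\,B_1B_2x,\dots,\,B_1\cdots B_{D-1}x).$$

*This substitution maps the frequencies of the box injectively into $[0,B_1\cdots B_D)$. For every $1$-Lipschitz function $\Psi:\mathbb C\to\mathbb R$,*

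$$\Big|\int_{\mathbb T}\Psi(F^\flat)-\int_{\mathbb T^D}\Psi(F)\Big|\le\frac{2\pi D}{H}\|F\|_2.$$

*Proof.* The first claim is the uniqueness of expansions in a mixed base. We prove the second by induction on $D$, the case $D=1$ being trivial. Put $G(x,y):=F(x,y,B_2y,\dots,B_2\cdots B_{D-1}y)$, so that $\|G\|_2=\|F\|_2$. Then

$$\int_0^1\Psi(F^\flat(x))\,dx=\int_0^1\frac1{B_1}\sum_{j=0}^{B_1-1}\Psi\Big(G\Big(\frac{y+j}{B_1},y\Big)\Big)dy.$$

The integrand is a Riemann sum in the first variable. So the right side differs from $\iint\Psi(G)$ by at most

$$B_1^{-1}\|\partial_xG\|_1\le B_1^{-1}\|\partial_xG\|_2\le 2\pi\|F\|_2/H.$$

It remains to apply the induction hypothesis to $F(x,\cdot)$ and integrate in $x$. $\square$

*Proof of Lemma 3.2.* We may assume that $\varepsilon<1/10$.

**Step 1: quadratic forms.** Fix a power of two $J$ with $4J^{-1/2}\le\varepsilon/4$. Let $\mathcal J$ be the set of nonzero vectors of $\mathbb Z_2^{\log_2J}$, and let $a\cdot i\in\{0,1\}$ be the usual scalar product modulo $2$. Put $V:=\{0,1\}^{\mathcal J}$. For $v\in V$ and $i\in\mathcal J$, let $v^i$ be $v$ with its $i$-th coordinate flipped.

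The ratio of consecutive primes tends to $1$. So for large $R$ there is an odd prime $P$ with

$$R\le Q:=P^{|V|}\le2R.$$

We work on $\mathbb Z_P^D$, where $D:=3|V|+2|\mathcal J|\le5|V|$. The coordinates are denoted by $\xi_v,\eta_v,\zeta_v$ $(v\in V)$ and $x_i,y_i$ $(i\in\mathcal J)$. Put $\psi(z):=e(z/P)$, and for $i,j\in\mathcal J$ define

$$b_i:=\sum_{v\in V}\eta_v\xi_{v^i},\qquad c_j:=\sum_{v:\,v_j=1}\zeta_v\eta_v+\sum_{v:\,v_j=0}\zeta_v\xi_v. \tag{3.4}$$

For $j\in\mathcal J$ and $k\in\mathbb Z_P^{\mathcal J}$ consider the form $q_{j,k}:=c_j+\sum_ik_ib_i$.

Suppose that a monomial of $\sum_ik_ib_i$ contains a factor $\eta_w$ with $w_j=1$ or a factor $\xi_w$ with $w_j=0$. Then it can be absorbed into $c_j$ by adding to $\zeta_w$ a multiple of the other factor. The monomial $\eta_v\xi_{v^i}$ has no such factor only if $v_j=0$ and $(v^i)_j=1$, and this forces $i=j$. Thus an invertible linear change of variables $(\xi,\eta,\zeta)\mapsto(\xi,\eta,\zeta')$ gives

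$$q_{j,k}=\sum_{v_j=1}\zeta'_v\eta_v+\sum_{v_j=0}\zeta'_v\xi_v+k_j\sum_{v_j=0}\eta_v\xi_{v^j}.$$

No variable occurs twice on the right. For $\lambda\ne0$, the function $\psi(\lambda zz')$ on $\mathbb Z_P^2$ has $P^2$ Fourier coefficients, each of modulus $1/P$. An invertible linear change of variables only permutes the coefficients. Therefore

$$\psi(q_{j,k})\ \text{ has }\ \begin{cases}Q^2\text{ nonzero coefficients, each of modulus }Q^{-1},&\text{if }k_j=0,\\[2pt] Q^3\text{ nonzero coefficients, each of modulus }Q^{-3/2},&\text{if }k_j\ne0.\end{cases} \tag{3.5}$$

**Step 2: the pair on $\mathbb Z_P^D$ and its coefficients.** Let $\sigma_i$ be the Legendre symbol of $x_i+b_i$ modulo $P$. For $j,a\in\mathcal J$ put

$$\chi_j:=\psi(y_j+c_j),\qquad \phi_a:=\prod_{i:\,a\cdot i=1}\sigma_i.$$

Summing over pairs $(j,a)\in\mathcal J^2$, define

$$U:=\frac2J\sum_{a\cdot j=0}\chi_j\phi_a,\qquad W:=\frac2J\sum_{a\cdot j=1}\chi_j\phi_a.$$

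The Legendre symbol has mean zero. By the formula for Gauss sums, its other Fourier coefficients have modulus $P^{-1/2}$. Each $\phi_a$ has exactly $J/2$ factors. Hence $\chi_j\phi_a$ is a linear combination, with coefficients of modulus $P^{-J/4}$, of the functions

$$\psi(y_j+k\cdot x)\,\psi(q_{j,k}),\qquad\text{where } \{i:k_i\ne0\}=\{i:a\cdot i=1\}.$$

For different pairs $(j,k)$ these functions have different frequencies in $(x,y)$, so their spectra are disjoint. The vector $k$ determines $a$, and $k_j\ne0$ exactly when $a\cdot j=1$. In particular, $U$ and $W$ have disjoint spectra.

Put $S_0:=J^2P^{J/2}Q^2$. By (3.5), $U$ has at most $S_0$ nonzero coefficients, each of modulus $2S_0^{-1/2}$. Likewise $W$ has at most $S_0Q$ nonzero coefficients, each of modulus $2(S_0Q)^{-1/2}$. Hence $\|U\|_2\le2$ and $\|W\|_2\le2$.

**Step 3: the values of $U$ and $W$.** Put $Z:=\sum_j\chi_j$. The $\chi_j$ are orthonormal, so $\|Z\|_1\le\sqrt J$. Regard functions on $\mathbb Z_P^D$ as random variables. Since neither $Z$ nor the $b_i$ involve $x$, the variables $x_i+b_i$ are uniformly distributed, independent of one another, and independent of $Z$.

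The event $\Omega$ that all of them are nonzero has probability at least $1-J/P$. Conditionally on $\Omega$, the $\sigma_i$ are independent symmetric signs. So the vector

$$s:=\sum_{i:\,\sigma_i=-1}i\ \in\ \mathbb Z_2^{\log_2J}$$

is then uniformly distributed and independent of $Z$. On $\Omega$ we have $\phi_a=(-1)^{a\cdot s}$, whence

$$\sum_{a\in\mathcal J}\phi_a=J\mathbf 1_{\{s=0\}}-1,\qquad \sum_{a\in\mathcal J}(-1)^{a\cdot j}\phi_a=J\mathbf 1_{\{s=j\}}-1.$$

Consequently, on $\Omega$,

$$U+W=2\Big(\mathbf 1_{\{s=0\}}-\frac1J\Big)Z,\qquad U=\sum_{j\in\mathcal J}\chi_j\mathbf 1_{\{s=j\}}+\Big(\mathbf 1_{\{s=0\}}-\frac2J\Big)Z.$$

The sum over $j$ has modulus $1$ whenever $s\ne0$. Also $|U+W|\le2J$ everywhere. For large $R$ we obtain

$$\|U+W\|_1\le\frac4{\sqrt J}+\frac{2J^2}P\le\frac\varepsilon2,\qquad \int\Phi(U)\ge1-\frac JP-\frac1J-\frac3{\sqrt J}\ge0.9. \tag{3.6}$$

**Step 4: passage to $\mathbb T^D$.** Choose $\omega$ in Lemma 3.3 with $(\int\omega)^D\ge0.9$, and let $T$ be a large integer. For $z\in[0,1)^D$ put

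$$\tilde U(z):=\sum_{w\in\{0,\dots,P-1\}^D}U(w)\prod_{i=1}^D\kappa_T(Pz_i-w_i),$$

and define $\tilde W$ in the same way. The products have disjoint supports. So (3.6) gives $\|\tilde U+\tilde W\|_1\le\varepsilon/2$ and $\int\Phi(\tilde U)\ge0.81$. The Fourier coefficient of $\tilde U$ at $l\in\mathbb Z^D$ equals

$$\hat U(l\bmod P)\prod_{i=1}^D\hat\kappa_T(l_i/P), \tag{3.7}$$

and similarly for $\tilde W$.

Put $\ell:=PT$. Let $u$ and $g$ be the parts of the Fourier series of $\tilde U$ and $\tilde W$ with frequencies in $[0,\ell)^D$. By (3.7) their spectra are disjoint.

For every real $\beta$ we have $\sum_{n\in\mathbb Z}|\hat\kappa_T(\beta+n)|^2=\int\omega^2\le1$. By (3.3), the terms with $\beta+n\notin[0,T)$ contribute at most $C'_\omega/T$ to this sum. Summing the squared moduli of (3.7) over each residue class modulo $P$, we get

$$\|\tilde U-u\|_2^2\le4DC_\omega'/T,\qquad \|\tilde W-g\|_2^2\le4DC_\omega'/T.$$

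Fix $T$, depending only on $\varepsilon$, so that both norms are at most $\varepsilon/4$ and $(1+C_\omega/T)^D\le2$. Then c) holds.

Each residue class has $T^D$ representatives in $[0,\ell)^D$. So a) and b) hold with $S:=S_0T^D$, by (3.2), (3.7) and $R\le Q\le2R$. Finally, $J\le|V|$ and $D\le5|V|$ give

$$S\le J^2T^DQ^{5/2},\qquad \ell^D\le T^DQ^5.$$

For large $R$ these are at most $R^3$ and $R^6$ respectively. $\square$

*Proof of Theorem 2.* It suffices to find $c>0$ and $h_\nu,N_\nu,\tau_\nu$ as in Lemma 3.1 such that

$$\|h_\nu\|_2\le1,\qquad |\hat h_\nu|\le N_\nu^{-r},\qquad \int\Phi(h_\nu^{>\tau_\nu})\ge c. \tag{3.8}$$

Indeed, Hölder's inequality then gives $\|h_\nu\|_p\le\|h_\nu\|_1^{2/p-1}$ for $1\le p<2$. If the $L_1$-norms decrease geometrically along the subsequence, the function $f$ of Lemma 3.1 belongs to every $L_p$ with $p<2$. The $\nu$-th summand has spectrum in $[N_\nu,2N_\nu)$, so $\hat f(k)=O(|k|^{-r})$. The last inequality in (3.8) shows that $\{G_m(f)\}$ is not a Cauchy sequence in measure.

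**Case 1: $\limsup nA_n^2>0$.** Here the construction of [T1] is enough. There are $c_0\in(0,1]$ and arbitrarily large powers of two $N$ with $A_{2N}\ge c_0N^{-1/2}$. Put $\mathcal D:=\sum_{0\le k<N}e(kx)$, so that $\|\mathcal D\|_1=O(\log N)$. Let $\mathcal R=\sum_{0\le k<N}\pm e(kx)$ be the Rudin–Shapiro polynomial. It satisfies $\|\mathcal R\|_\infty\le\sqrt{2N}$, and hence $\|\mathcal R\|_1\ge\sqrt{N/2}$. Put

$$\tau:=\tfrac12c_0N^{-1/2},\qquad h:=\tau(\mathcal D+N^{-1}\mathcal R).$$

Then $|\hat h|\le c_0N^{-1/2}$, $a_n(h)\le A_{n+N}$, $\|h\|_2\le1$ and $\|h\|_1\to0$. Moreover $h^{>\tau}=\frac\tau2(1+N^{-1})(\mathcal D+\mathcal R)$, and $|\tau\mathcal R/2|\le1$. Therefore

$$\int\Phi(h^{>\tau})\ge\frac\tau2\big(\|\mathcal R\|_1-\|\mathcal D\|_1\big)\ge\frac{c_0}{4\sqrt2}-o(1).$$

So (3.8) holds, even with $r=1/2$.

**Case 2: $nA_n^2\to0$.** Since $(\mathcal B)$ fails, all $A_n$ are positive. Say that $n$ has *level* $i$ if $2^{-i}\le A_n^2<2^{1-i}$. Let $n_i$ be the number of indices of level $i$, and put $\beta_i:=2^{-i}n_i$. The indices of level $i$ tend to infinity with $i$. If $n$ is the largest of them, then $\beta_i\le nA_n^2$. Hence $\beta_i\to0$.

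*Choice of the levels.* There are $c_1>0$ and arbitrarily large $M$ with $\sum_{M<n\le M^2}A_n^2\ge c_1$. For large $M$ all terms of this sum are less than $1/M$, and the terms less than $M^{-3}$ contribute at most $1/M$. Therefore

$$\sum_{\log_2M<i\le4\log_2M}\beta_i\ge c_1/4.$$

Fix $0<\gamma\le1/8$ with $r(1+8\gamma)\le1/2$. The last range of summation is covered by a bounded number of intervals $(I,(1+\gamma)I]$ with $I\ge\log_2M$. So there are $b\in(0,1/8]$ and arbitrarily large real $I$ such that

$$\sum_{I<i\le(1+\gamma)I}\beta_i\ge6b. \tag{3.9}$$

Fix $\varepsilon>0$ and take $D,R_0$ from Lemma 3.2. Below, $I\to\infty$ through values satisfying (3.9), while $\varepsilon$ stays fixed.

Discard from (3.9) the levels with $\beta_i<I^{-2}$. For large $I$ the remaining sum is at least $5b$. Among the remaining levels, let $E_1$ be the shortest initial segment and $E_2$ the shortest final segment on which the sum of the $\beta_i$ is at least $b$. Since $\beta_i\to0$, for large $I$ we have

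$$b\le\sum_{i\in E_1}\beta_i\le2b\le\tfrac14,\qquad b\le\sum_{j\in E_2}\beta_j\le2b\le\tfrac14. \tag{3.10}$$

The levels between $E_1$ and $E_2$ carry a sum of at least $b$, so their number tends to infinity. Thus

$$\Delta:=\min E_2-\max E_1\to\infty.$$

*The polynomials.* There are at most $I^2$ pairs $(i,j)\in E_1\times E_2$. For each of them apply Lemma 3.2 with $R=2^{j-i}\in[2^\Delta,2^{\gamma I}]$, and denote the results by $u_{ij},g_{ij},S_{ij}$. Put

$$\alpha_{ij}:=\beta_i\beta_j,\qquad L_{ij}:=\alpha_{ij}2^i/S_{ij},\qquad T_{ij}:=\alpha_{ij}L_{ij}\ge I^{-8}2^{(1-3\gamma)I}.$$

By (3.10), $b^2\le\sum\alpha_{ij}<1$. Choose disjoint intervals $[t_{ij},t_{ij}+\alpha_{ij}]\subset[0,1)$. Fix $\omega$ in Lemma 3.3 with $\int\omega\ge1/2$, and define functions on $\mathbb T$ by

$$\kappa_{ij}(x):=\kappa_{T_{ij}}\big((x-t_{ij})/\alpha_{ij}\big),\qquad 0\le x<1.$$

Their Fourier coefficients satisfy $|\hat\kappa_{ij}(l)|=\alpha_{ij}|\hat\kappa_{T_{ij}}(\alpha_{ij}l)|$. Let $\rho_{ij}$ be the part of the Fourier series of $\kappa_{ij}$ with $0\le l<L_{ij}$. For large $I$ it has at most $2L_{ij}$ terms, and Lemma 3.3 gives

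$$|\hat\rho_{ij}|\le2\alpha_{ij}T_{ij}^{-1/2}=2(2^{-i}S_{ij})^{1/2},\qquad \|\rho_{ij}-\kappa_{ij}\|_2^2\le C/T_{ij}. \tag{3.11}$$

Choose integers $s_{ij}$ so that the polynomials $e(s_{ij}x)\rho_{ij}(x)$ have disjoint spectra in $[0,2I^22^{(1+\gamma)I})$. On $\mathbb T\times\mathbb T^D$ define

$$\mathbf u(x,z):=\sum_{i,j}e(s_{ij}x)\rho_{ij}(x)u_{ij}(z),\qquad \mathbf g(x,z):=\sum_{i,j}e(s_{ij}x)\rho_{ij}(x)g_{ij}(z).$$

All summands in these two sums have pairwise disjoint spectra. The spectra lie in one box containing $O(I^22^{(1+7\gamma)I})$ lattice points. Apply the substitution of Lemma 3.4 for this box with $H=\lceil I\rceil$, and put

$$h:=\tfrac18(\mathbf u^\flat+\mathbf g^\flat),\qquad N:=\lfloor2^{(1+8\gamma)I}\rfloor,\qquad \tau:=2^{-(\min E_2)/2}.$$

For large $I$ the spectrum of $h$ lies in $[0,N)$.

*The coefficients of $h$.* By (3.11) and a), the product $\frac18\rho_{ij}(x)u_{ij}(z)$ has at most $2\alpha_{ij}2^i=2n_i\beta_j$ terms, with coefficients of modulus at most $2^{-i/2}$. By (3.11) and b), the product $\frac18\rho_{ij}(x)g_{ij}(z)$ has at most $4\alpha_{ij}2^j=4\beta_in_j$ terms, with coefficients of modulus at most $2^{-j/2}$.

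Sum the first count over $j$ and the second over $i$, and use (3.10). We see that the nonzero coefficients of $h$ fall into groups indexed by $i\in E_1\cup E_2$, where the $i$-th group has at most $n_i$ members, each of modulus at most $2^{-i/2}$. Match these members with distinct indices of level $i$. This gives $a_n(h)\le A_{n+l}$ for all $n$, where $l\to\infty$ as $I\to\infty$. It also gives

$$\|h\|_2^2\le\sum_{i\in E_1\cup E_2}\beta_i\le1,\qquad |\hat h|\le2^{-I/2}\le N^{-r}.$$

*The values of $h$.* Replace each $\rho_{ij}$ by $\kappa_{ij}$ in the definitions of $\mathbf u$ and $\mathbf g$. By (3.11), this changes them in $L_2$ by $O(I^2\max T_{ij}^{-1/2})=o(1)$. The $\kappa_{ij}$ have disjoint supports, are bounded by $1$, and satisfy $\int|\kappa_{ij}|\ge\alpha_{ij}/2$. So c) gives

$$\|\mathbf u+\mathbf g\|_1\le\varepsilon+o(1),\qquad \int\Phi(\mathbf u)\ge\frac14\sum_{i,j}\alpha_{ij}-o(1)\ge\frac{b^2}4-o(1).$$

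The $L_2$-norms of $\mathbf u$ and $\mathbf u+\mathbf g$ are at most $8$. By Lemma 3.4, the same two estimates hold for $\mathbf u^\flat+\mathbf g^\flat$ and $\mathbf u^\flat$. In particular, $\|h\|_1\le\varepsilon$ for large $I$.

No coefficient of $\mathbf g^\flat/8$ exceeds $\tau$ in modulus. The polynomial $\mathbf u^\flat/8$ has at most $\sum_{i\in E_1}2^i\beta_i\le2^{\max E_1}$ terms. Hence

$$\|h^{>\tau}-\mathbf u^\flat/8\|_2^2\le2^{\max E_1}\tau^2=2^{-\Delta}\to0.$$

It follows that $\int\Phi(h^{>\tau})\ge b^2/40$ for large $I$.

The number $b$ does not depend on $\varepsilon$. Taking $\varepsilon=1/\nu$ and then $I$ large enough, we obtain polynomials $h_\nu$ that satisfy (3.8) and the assumptions of Lemma 3.1. $\square$

**Remark 3.1.** *Let $1\le p<2$. On the class of $f\in L_p(\mathbb T)$ with $\hat f(k)=O(|k|^{-1/2})$, the bound (1.2) guarantees $L_p$-convergence of $\{G_m^t(f)\}$ if and only if $A_n=o(n^{-1/2})$. For the decay $O(|k|^{-r})$ with $r>1/2$, no condition on $\{A_n\}$ is needed.*

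*Proof.* For $r=1/2$, necessity was shown in Case 1. For sufficiency, use (2.1) with $M=\lceil\delta\tau^{-2}\rceil$, where $\delta>0$ is fixed. Then $N/M$ is bounded, so the sum on the right tends to zero. The upper limit of (2.1) is thus at most $\delta/t^2$, and $\delta$ is arbitrary. If $r>1/2$, then $f\in L_2$, and Proposition 2.1 applies with $A_n=a_n(f)$. $\square$

## 4. Rearrangement invariant spaces. Proof of Theorem 3

*Proof of sufficiency.* Since $\{A_n\}$ is monotone, $(\mathcal A_X)$ implies

$$nA_n\varphi(1/n)\to0. \tag{4.1}$$

Put $l:=\lfloor\log\lfloor\log m\rfloor\rfloor$. Apply $(\mathcal A_X)$ with $M=m$ and with $M=\lfloor\log m\rfloor$. Since $\varphi$ is nondecreasing, we get

$$\varphi(1/m)\,S\to0,\qquad\text{where } S:=\sum_{l<n\le m}A_n. \tag{4.2}$$

Fix a decreasing ordering of the coefficients of $f$, and use it to define $G_l(f)$ and $G_m(f)$. Let $K$ be the kernel of Lemma 2.1 for the first $l$ frequencies. For large $m$ we have $\sum_k\hat K(k)\le(7l^2)^{l+d}\le m$. Translations act isometrically and continuously on $X^0$, and the support of $K$ shrinks to $0$. Hence

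$$\|f-K*f\|_X\to0. \tag{4.3}$$

It remains to estimate $w:=G_m^t(f)-K*f$. We first bound it in the uniform norm by summing moduli of coefficients. The observation at the beginning of Section 2 gives

$$\|K*f-G_l(f)\|_\infty\le\frac{2A_1}l+\sum_{l<n\le l+m}A_n\le\frac{2A_1}{l}+S+mA_m.$$

Next, $\|G_m(f)-G_l(f)\|_\infty\le S$. By (1.1), the polynomial $G_m^t(f)-G_m(f)$ has at most $2m$ terms, with coefficients of modulus at most $A_m/t$. Since $\varphi\le1$, relations (4.1) and (4.2) give

$$\varphi(1/m)\,\|w\|_\infty\to0. \tag{4.4}$$

Now put $v:=f-G_m^t(f)$. By (4.1) and (1.5),

$$A_n=o(1)\,\frac{(n/m)^\theta}{n\,\varphi(1/m)}\qquad\text{uniformly in } n\ge m.$$

Since $\theta<1/2$, it follows that

$$\|v\|_2^2\le t^{-2}mA_m^2+\sum_{n>m}A_n^2=o\big(m^{-1}\varphi(1/m)^{-2}\big). \tag{4.5}$$

By (4.4) and (4.5), there are numbers $H=H_m>0$ such that

$$H\varphi(1/m)\to0,\qquad \|w\|_\infty\le H,\qquad \|v\|_2\le Hm^{-1/2}.$$

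As $w=(f-K*f)-v$, we have pointwise

$$|w|\le|f-K*f|+\min(H,|v|)\le|f-K*f|+\sum_{j\ge1}2^{1-j}H\,\mathbf 1_{\{|v|>2^{-j}H\}}.$$

By Chebyshev's inequality, the $j$-th set has measure at most $4^j/m$. So (1.5) gives

$$\|w\|_X\le\|f-K*f\|_X+2CH\varphi(1/m)\sum_{j\ge1}2^{-j(1-2\theta)}\to0.$$

Together with (4.3), this proves that $\|f-G_m^t(f)\|_X\to0$. $\square$

*Proof of necessity.* We use a random arrangement of positive and negative coefficients, an idea taken from [KT1, Lemma 4.2]. Our function will depend on the first variable only.

Fix $\sigma$ with $1/2<\sigma<1-\theta$. We may assume that $A_n\le n^{-\sigma}$, because $A_n':=\min(A_n,n^{-\sigma})$ also violates $(\mathcal A_X)$. This is clear if $A_n'=A_n$ for all large $n$. Otherwise $A'_n=n^{-\sigma}$ for infinitely many $n$. Since $\varphi(1/n)\ge C^{-1}n^{-\theta}$ by (1.5), even (4.1) then fails for $\{A_n'\}$. Note also that all $A_n$ are positive.

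Put $L=L(M):=\lfloor(\log M)^{2/(2\sigma-1)}\rfloor$, so that

$$\sum_{n>L}A_n^2=O\big((\log M)^{-2}\big). \tag{4.6}$$

There are $c>0$ and arbitrarily large $M$ with

$$\varphi(1/M)\,S\ge c,\qquad\text{where now } S:=\sum_{L<n\le M}A_n. \tag{4.7}$$

Indeed, suppose that the left side tended to zero. Applying this at $M$ and at $L(M)$, and using $L(L(M))\le\log M$ for large $M$, we would obtain $(\mathcal A_X)$.

Take a large $M$ satisfying (4.7). Since $S\ge c$ and $A_L\to0$, there is $m$ with

$$S/5\le\sum_{L<n\le m}A_n\le S/3.$$

Put $c_n:=A_n$ for $L<n\le m$ and $c_n:=-\lambda A_n$ for $m<n\le M$, where $\lambda\in(0,1/2]$ is chosen so that $\sum c_n=0$. The sequence $|c_n|$ is nonincreasing. Let $(k_n)_{L<n\le M}$ be a uniformly random permutation of $\{L+1,\dots,M\}$, and put

$$h(x):=\sum_{L<n\le M}c_ne(k_nx).$$

For fixed $x$, the expectation of $h(x)$ is zero. Reveal the $k_n$ in order. Two possible values of $k_n$ are coupled by exchanging $k_n$ with a later $k_{n'}$. Such an exchange alters $h(x)$ by at most $2|c_n-c_{n'}|\le4|c_n|$. So the differences of the associated martingale are bounded by $4|c_n|$.

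Azuma's inequality states that a real martingale with differences bounded by $d_n$ deviates from its mean by more than $s$ with probability at most $2\exp(-s^2/(2\sum d_n^2))$. Applying it to the real and imaginary parts, we get

$$\mathbf P\big(|h(x)|>s\big)\le4\exp\Big(-\frac{s^2}{64\sum c_n^2}\Big).$$

Take $s=(\log M)^{-1/4}$. By (4.6), the right side is $o(1/M)$. So some permutation gives $|h|\le s$ at $13M$ equally spaced points. Bernstein's inequality then yields $\|h\|_\infty\le2s$. Fix this permutation.

Clearly $a_n(h)\le A_{n+L}$. For $\tau:=A_m/2$ we have

$$h^{>\tau}(x)=\sum_{L<n\le m}A_ne(k_nx).$$

If $|x|\le1/(6M)$, then $\cos2\pi k_nx\ge1/2$ for all $n$, so $\operatorname{Re}h^{>\tau}(x)\ge S/10$. The triangle inequality in $X$ gives $\varphi(1/M)\le3\varphi(1/(3M))$. Hence, by (4.7),

$$\|h^{>\tau}\|_X\ge\frac S{10}\,\varphi\Big(\frac1{3M}\Big)\ge\frac c{30}.$$

Apply Lemma 3.1 to these polynomials, with $N=M+1$, along a subsequence on which the uniform norms are summable. The resulting function $f$ is continuous and satisfies (1.2), and $\{G_m(f)\}$ is not a Cauchy sequence in $X$. $\square$
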